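# Necessary and sufficient conditions for the equivalence of optimality criteria in discrete time optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski showed that six optimality criteria for an undiscounted infinite horizon problem coincide when all good programs converge to a stationary state. For compact autonomous monotone systems that have bounded total gains over this state and are locally controllable at it, we replace the convergence assumption by a strictly weaker condition which is necessary and sufficient. We then consider nonautonomous systems without a turnpike. Under boundedness, compactness, monotonicity and one-sided reachability assumptions, we determine exactly when the agreeable loss and the overtaking loss of every program equal its local loss, for all monotone and all equicontinuous bounded terminal payoffs, respectively. As an application we treat concave $C^1$ models with an interior von Neumann facet and a unique golden rule. There the agreeable, the weakly optimal and the good locally maximal programs coincide, from every state admitting a good program, although they may cycle forever.

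*2020 Mathematics Subject Classification.* 49J99, 91B62.

*Key words and phrases.* Agreeable program, exchangeable programs, good program, locally maximal program, overtaking optimality, turnpike.

## 1. Introduction and the main results

When total utility over an infinite horizon diverges, optimality can be defined in several ways. Growth theory uses overtaking optimality [4, 14], weak optimality [3] and agreeable plans [5], and the theory of crystals uses local optimality [2]. Zaslavski [18] proved that these notions lead to the same programs for a class of systems whose good programs all converge to one state. His proof builds on [16], and a related result for variational problems, also under an asymptotic turnpike property, is in [17].

Without such a property the criteria can differ. See [6] for weak optimality versus value-loss minimization, and [9] for finite versus infinite horizons. Reachability conditions under which locally optimal programs are average optimal are given in [13], and agreeable controls are described by limits of value functions in [7]. Our aim is to find the exact conditions under which the criteria agree.

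Let $(X,\rho)$ be a metric space with a closed, reflexive and transitive relation $\succeq$. The relation may be equality. For each integer $t\ge0$ let $\Omega_t\subset X\times X$ and $v_t:\Omega_t\to\mathbb R$ be given. A *program on $[s,t]$* is a sequence $x_s,\dots,x_t$ with $(x_i,x_{i+1})\in\Omega_i$ for $s\le i<t$. If no interval is named, it is $[0,\infty)$. Put
$$S_{s,t}(x)=\sum_{i=s}^{t-1}v_i(x_i,x_{i+1}),\qquad S_t=S_{0,t},$$
$$\sigma_{s,t}(p,q)=\sup\{S_{s,t}(x):\ x\text{ is a program on }[s,t],\ x_s=p,\ x_t\succeq q\},$$
where $\sup\emptyset=-\infty$. We suppose that a benchmark utility has already been subtracted from each $v_t$, and we assume throughout:

**(B1)** There is $c\ge0$ such that $S_{s,t}(x)\le c$ for every program $x$ on every interval $[s,t]$.

**(B2)** For all $z\in X$, $T\ge1$ and $M\in\mathbb R$, the programs on $[0,T]$ with $x_0=z$ and $S_T(x)\ge M$ form a compact subset of $X^{T+1}$.

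**(B3)** If $(p,q)\in\Omega_t$ and $p'\succeq p$, then some $q'\succeq q$ satisfies $(p',q')\in\Omega_t$ and $v_t(p',q')\ge v_t(p,q)$.

A program $x$ is *good* if $\inf_TS_T(x)>-\infty$. Otherwise $S_T(x)\to-\infty$, because $S_T(x)\le S_s(x)+c$ for $T\ge s$. Let $G(z)$ be the set of good programs starting at $z$.

A program $x$ is *overtaking optimal* if $\limsup_T[S_T(y)-S_T(x)]\le0$ for all programs $y$ from $x_0$. It is *weakly optimal* if this holds with $\liminf$. It is *locally maximal* if $S_T(x)=\sigma_{0,T}(x_0,x_T)$ for all $T$. It is *agreeable* if, for all $s$ and $\epsilon>0$ and all sufficiently large $T$, the segment $x_0,\dots,x_s$ extends to a program on $[0,T]$ that maximizes $S_T$ to within $\epsilon$ among programs from $x_0$.

Given a state $\bar x$, consider the following properties of a program $x$:

- (i) $x$ is overtaking optimal;
- (ii) $x$ is weakly optimal;
- (iii) $x$ is locally maximal and good;
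- (iv) $x$ is locally maximal and $x_t\to\bar x$;
- (iv′) $x$ is locally maximal and $T^{-1}\sum_{t<T}\rho(x_t,\bar x)\to0$;
- (v) $x$ is locally maximal and $\liminf_t\rho(x_t,\bar x)=0$;
- (vi) $x$ is agreeable.

We call properties *equivalent* if they are equivalent for every program $x$ with $G(x_0)\neq\emptyset$. The list "(i)–(vi)" does not include (iv′).

We call the system *stationary* if $X$ is compact, $\Omega_t=\Omega$ is closed, $v_t=v$ is bounded and upper semicontinuous, $(\bar x,\bar x)\in\Omega$ and $v(\bar x,\bar x)=0$. Then (B2) is automatic. After subtraction of $v(\bar x,\bar x)$, the setting of [18] is a stationary system with $X\subset\mathbb R^m_+$, the coordinate order, and five assumptions:

- (A1) $v$ is continuous at $(\bar x,\bar x)$;
- (A2) (B1) holds;
- (A3) all good programs converge to $\bar x$;
- (A4) (B3) holds with the extra requirement $q'-q\le p'-p$;
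- (A5) given $\epsilon>0$, for all $p,q$ close enough to $\bar x$ there is $q'\ge q$ within $\epsilon$ of $\bar x$ with $(p,q')\in\Omega$.

**Theorem 1.1** (Zaslavski [18, Theorem 1.4]). *Under (A1)–(A5), properties (i)–(vi) are equivalent.*

In place of (A1) and (A5) we use controllability in any number of steps:

**(C)** For each $\epsilon>0$ there are $\delta>0$ and $N\ge1$ such that $\sigma_{0,N}(p,q)\ge-\epsilon$ for all $p,q$ within $\delta$ of $\bar x$.

Assumptions (A1) and (A5) give (C) with $N=1$. In place of (A3) we consider three conditions.

**(T1)** Every good program has $\bar x$ as a limit point.

**(T2)** Every good program satisfies $T^{-1}\sum_{t<T}\rho(x_t,\bar x)\to0$.

**(T3)** Every good *locally maximal* program converges to $\bar x$, and the constant program $\bar x$ is overtaking optimal.

**Theorem 1.2.** *Let a stationary system satisfy (B1), (B3) and (C).*

*(a) Properties (iii), (v), (vi) are equivalent if and only if (T1) holds. In this case every nonempty $G(z)$ contains a program with these properties.*

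*(b) Properties (ii), (iii), (iv′), (v), (vi) are equivalent if and only if (T2) holds.*

*(c) Properties (i)–(vi) are equivalent if and only if (T3) holds.*

*Moreover, (A3) $\Rightarrow$ (T3) $\Rightarrow$ (T2) $\Rightarrow$ (T1). None of these implications can be reversed, even under (A1), (A2), (A4) and (A5).*

Our second result needs no distinguished state, and it compares the criteria on all programs, whether optimal or not. A *terminal payoff* is a uniformly bounded sequence $\varphi=(\varphi_T)$ of real functions on $X$. It is *monotone* if $p\succeq q$ implies $\varphi_T(p)\ge\varphi_T(q)$. It is *equicontinuous* if the $\varphi_T$ have a common modulus of continuity. Put
$$J_T(x)=S_T(x)+\varphi_T(x_T),$$
$$V_{s,T}(p)=\sup\{S_{s,T}(w)+\varphi_T(w_T):\ w\text{ is a program on }[s,T],\ w_s=p\}.$$
The *overtaking*, *weak* and *agreeable losses* of a program $x$ are
$$O^\varphi(x)=\sup_y\limsup_{T\to\infty}[J_T(y)-J_T(x)],\qquad W^\varphi(x)=\sup_y\liminf_{T\to\infty}[J_T(y)-J_T(x)],$$
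$$A^\varphi(x)=\sup_{s\ge0}\limsup_{T\to\infty}[V_{0,T}(x_0)-S_s(x)-V_{s,T}(x_s)],$$
where $y$ runs over the programs from $x_0$. We omit the superscript when $\varphi=0$. The *local loss* of a good program is
$$\ell(x)=\sup_tL_t(x),\qquad L_t(x)=\sigma_{0,t}(x_0,x_t)-S_t(x)\ge0.$$
It is finite by (B1). If $x$ is not good, we put $\ell(x)=\infty$. Properties (i), (ii), (iii), (vi) say that $O$, $W$, $\ell$, $A$, respectively, vanish at $x$.

Two programs $x,y\in G(z)$ are *exchangeable* if for all $s\ge0$ and $\epsilon>0$ there is $t>s$ with
$$\sigma_{s,t}(x_s,y_t)+\sigma_{s,t}(y_s,x_t)\ge S_{s,t}(x)+S_{s,t}(y)-\epsilon .$$
Thus two planners who follow $x$ and $y$ can swap plans arbitrarily late at an arbitrarily small joint cost. The two programs need never be close.

We use two reachability assumptions at an initial state $z$. They are one-sided, since they ask only that states near a good program can be reached from it.

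**(R)** For all $y\in G(z)$, $s\ge0$ and $\epsilon>0$ there are $\delta>0$ and $t>s$ such that
$$\sigma_{s,t}(y_s,q)\ge S_{s,t}(y)-\epsilon\quad\text{whenever }\rho(q,y_t)\le\delta.\tag{1.1}$$

**(R⁺)** For all $y\in G(z)$, $s\ge0$ and $\epsilon>0$ there is $\delta>0$ such that (1.1) holds for all large $t$.

**Theorem 1.3.** *Assume (B1)–(B3) and $G(z)\ne\emptyset$, and regard the losses as functions on the set of programs from $z$.*

*(a) Assume (R). Then $\min\ell=0$. The equality $A^\varphi=\ell$ holds for all monotone $\varphi$ if and only if any two programs in $G(z)$ are exchangeable.*

*(b) Assume (R⁺). The inequality $W^\varphi\le\ell$ holds for all equicontinuous $\varphi$ if and only if $\liminf_t\rho(x_t,y_t)=0$ for all $x,y\in G(z)$. In this case $W^\varphi=A^\varphi=\ell$ for all monotone equicontinuous $\varphi$.*

*(c) Assume (R⁺). The equality $O^\varphi=\ell$ holds for all equicontinuous $\varphi$ if and only if $\rho(x_t,y_t)\to0$ for all $x,y\in G(z)$.*

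The necessity statements here concern whole classes of terminal payoffs, whereas those of Theorem 1.2 involve no terminal payoff.

Under (A1)–(A5), condition (R⁺) holds by Lemma 3.2 below. Theorem 1.3 therefore strengthens Theorem 1.1 in its own setting to the identity $O=W=A=\ell$.

Another case is that of a compact $X$ with the equality relation, $\Omega=X\times X$ and a continuous $v$. Leizarowitz [8] proved that, after a suitable constant is subtracted from $v$, (B1) holds and every $G(z)$ is nonempty. Condition (R⁺) follows from uniform continuity by changing the last state of a segment. So Theorem 1.3 applies to every such system.

Our last result shows that exchangeability is automatic in smooth concave models. Consider a stationary system with the equality relation and the following properties.

**(D)** The sets $X\subset\mathbb R^m$ and $\Omega$ are convex. The function $v$ is concave on $\Omega$ and has a $C^1$ extension to a neighborhood of $\Omega$. For some $\pi\in\mathbb R^m$ the *value loss*
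$$g(p,q)=-v(p,q)-\pi\cdot(q-p)$$
is nonnegative on $\Omega$. The *von Neumann facet* $F=\{(p,q)\in\Omega:g(p,q)=0\}$ lies in the interior of $\Omega$ relative to $X\times X$.

Here $\pi$ is the usual supporting price [4, 12]. A state $p$ with $(p,p)\in F$ is a *golden rule*. Put $\Lambda(x)=\sum_{t\ge0}g(x_t,x_{t+1})$.

**Theorem 1.4.** *Assume (D) and $G(z)\ne\emptyset$. Then any two programs in $G(z)$ are exchangeable, $\Lambda$ attains a minimum $\Lambda_*$ on $G(z)$, and*
$$A^\varphi(x)=\ell(x)=\Lambda(x)-\Lambda_*$$
*for every program $x$ from $z$ and every terminal payoff $\varphi$. If the golden rule is unique, then also $W(x)=\ell(x)$, so that (ii), (iii) and (vi) are equivalent.*

No strict concavity is assumed, and even (T1) may fail (Example 6.3).

Several ideas in the proofs have earlier sources. Brock [3] showed that programs of minimal value loss are weakly optimal when the golden rule is unique, and we use his averaging argument. Exchangeability is a time-synchronized analogue of the vanishing of Mather's barrier pseudometric [11] and of the detour metric of max-plus potential theory [1, 15]. Lemma 3.3 adapts Mather's principle that minimizing measures are carried by minimizing orbits [10].

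Section 2 proves a switching result, which takes over the role played by the finite horizon turnpike theorem in [18]. Sections 3–5 contain the proofs of Theorems 1.2–1.4, and Section 6 contains examples.

## 2. A switching result

In this section we assume (B1)–(B3) and fix $z$ with $G(z)\neq\emptyset$.

Let $w$ be a program starting at time $s$, and let $p\succeq w_s$. By (B3) and induction there is a program $w'$ with $w'_s=p$ which satisfies $w'_i\succeq w_i$ and earns at least as much as $w$ at every step. We say that $w'$ *dominates* $w$. Concatenation gives, for $r\le s\le t$,
$$\sigma_{r,t}(p,q')\ge\sigma_{r,s}(p,q)+\sigma_{s,t}(q,q'),\tag{2.1}$$
and, if $\varphi$ is monotone,
$$V_{r,t}(p)\ge\sigma_{r,s}(p,q)+V_{s,t}(q).\tag{2.2}$$
By (2.1), $L_t(x)$ is nondecreasing in $t$. Hence $L_t(x)\to\ell(x)$ for good $x$.

**Lemma 2.1.** *Let $x$ be a program from $z$. If $x$ is not good, then $O^\varphi(x)=W^\varphi(x)=A^\varphi(x)=\infty$ for every $\varphi$. If $\varphi$ is monotone, then $O^\varphi(x)\ge W^\varphi(x)\ge\ell(x)$ and $A^\varphi(x)\ge\ell(x)$.*

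*Proof.* Suppose that $S_t(x)\to-\infty$. Comparison with a good program gives $O^\varphi(x)=W^\varphi(x)=\infty$. The numbers $V_{0,T}(z)$ are bounded below and the numbers $V_{s,T}(x_s)$ are bounded above, uniformly in $s$ and $T$. So $A^\varphi(x)=\infty$.

Now let $x$ be good and $\varphi$ monotone. By (2.2),
$$V_{0,T}(z)-S_s(x)-V_{s,T}(x_s)\ge L_s(x)\qquad(T\ge s),\tag{2.3}$$
so $A^\varphi(x)\ge\ell(x)$. Given $s$ and $\epsilon>0$, take a program $y$ on $[0,s]$ from $z$ with $y_s\succeq x_s$ and $S_s(y)\ge S_s(x)+L_s(x)-\epsilon$. Continue it so that it dominates $x$. Then $J_T(y)-J_T(x)\ge L_s(x)-\epsilon$ for all $T\ge s$. Hence $W^\varphi(x)\ge\ell(x)$. ∎

For $x,y\in G(z)$, the quantity
$$S_s(x)+\sigma_{s,t}(x_s,y_t)-S_t(y)$$
is nondecreasing in $t$ and nonincreasing in $s$, by (2.1). Let $D_s(x,y)$ be its limit as $t\to\infty$, and put
$$D(x,y)=\lim_{s\to\infty}D_s(x,y)=\inf_sD_s(x,y).$$
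The value $-\infty$ is allowed.

**Lemma 2.2.** *Let $x,y\in G(z)$. If they are exchangeable, then $D(x,y)=\ell(y)-\ell(x)$. If a real number $d$ satisfies $D(x,y)\ge d$ and $D(y,x)\ge-d$, then they are exchangeable and $d=\ell(y)-\ell(x)$.*

*Proof.* By (2.1), $\sigma_{0,t}(z,y_t)\ge\sigma_{0,s}(z,x_s)+\sigma_{s,t}(x_s,y_t)$. This can be written as
$$S_s(x)+\sigma_{s,t}(x_s,y_t)-S_t(y)\le L_t(y)-L_s(x).$$
Passing to the limit and using symmetry, we get
$$D(x,y)\le\ell(y)-\ell(x),\qquad D(y,x)\le\ell(x)-\ell(y).\tag{2.4}$$
Exchangeability means that $D_s(x,y)+D_s(y,x)\ge0$ for all $s$, that is, $D(x,y)+D(y,x)\ge0$. This holds exactly when both inequalities in (2.4) are equalities. Both assertions follow. ∎

**Theorem 2.3.** *Assume (R) at $z$. Then $\ell(y)=0$ for some $y\in G(z)$. If any two programs in $G(z)$ are exchangeable, then $A^\varphi(x)=\ell(x)$ for all programs $x$ from $z$ and all monotone $\varphi$.*

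*Proof.* Let $\varphi$ be monotone and let $T_k\to\infty$. We claim that, after passing to a subsequence, there is $y\in G(z)$ such that
$$\limsup_{k\to\infty}\,[V_{0,T_k}(z)-S_r(y)-V_{r,T_k}(y_r)]\le0\quad\text{for every }r\ge0.\tag{2.5}$$

Choose programs $w^k$ on $[0,T_k]$ from $z$ with $J_{T_k}(w^k)\ge V_{0,T_k}(z)-1/k$. Since $G(z)\ne\emptyset$ and $\varphi$ is bounded, the numbers $S_{T_k}(w^k)$ are bounded below. By (B1) there is $M$ with $S_t(w^k)\ge-M$ for all $k$ and all $t\le T_k$. By (B2) and a diagonal argument, we may assume that $w^k_t\to y_t$ for each $t$, where $y$ is a program from $z$. The sets in (B2) are closed, so
$$S_t(y)\ge\limsup_kS_t(w^k)\ge-M.\tag{2.6}$$
In particular, $y$ is good.

Given $r$ and $\epsilon>0$, apply (R) to $y$ with $s=r$ to obtain $\delta$ and $t$. For large $k$ we have $T_k\ge t$ and $\rho(w^k_t,y_t)\le\delta$. Then (2.2) gives
$$
\begin{aligned}
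V_{r,T_k}(y_r)&\ge\sigma_{r,t}(y_r,w^k_t)+V_{t,T_k}(w^k_t)\\
&\ge S_{r,t}(y)-\epsilon+V_{0,T_k}(z)-1/k-S_t(w^k).
\end{aligned}
$$
Thus the bracket in (2.5) is at most $\epsilon+1/k+S_t(w^k)-S_t(y)$, and (2.6) proves the claim.

By (2.3) and (2.5), $\ell(y)=0$. This proves the first assertion.

For the second, by Lemma 2.1 it suffices to show that $A^\varphi(x)\le\ell(x)$ for $x\in G(z)$. Fix $s$, and choose $T_k$ along which the upper limit in the definition of $A^\varphi(x)$ is a limit. Take $y$ as in (2.5). For $s\le r\le T_k$, (2.2) gives
$$
\begin{aligned}
V_{0,T_k}(z)-S_s(x)-V_{s,T_k}(x_s)\le{}&[V_{0,T_k}(z)-S_r(y)-V_{r,T_k}(y_r)]\\
&-[S_s(x)+\sigma_{s,r}(x_s,y_r)-S_r(y)].
\end{aligned}
$$
Let $k\to\infty$ and then $r\to\infty$. By Lemma 2.2, the limit of the left side is at most
$$-D_s(x,y)\le-D(x,y)=\ell(x)-\ell(y)=\ell(x).$$
Since $s$ was arbitrary, the proof is complete. ∎

## 3. Proof of Theorem 1.2

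Write $\sigma_n=\sigma_{0,n}$, so that $\sigma_{s,t}=\sigma_{t-s}$. Let $U_\delta$ be the closed ball of radius $\delta$ about $\bar x$. A *return sequence* of a program $x$ is a sequence $t_k\to\infty$ with $x_{t_k}\to\bar x$.

**Lemma 3.1.** *We have $\sigma_n(p,p)\le0$ for all $p$ and $n$. For each $\epsilon>0$ there are $\delta>0$ and $N\ge1$ such that, for all $p,q\in U_\delta$,*
$$\sigma_n(p,q)\ge-\epsilon\quad(n\ge N),\qquad\sigma_n(p,q)\le\epsilon\quad(n\ge1).\tag{3.1}$$

*Proof.* By (2.1), $k\sigma_n(p,p)\le\sigma_{kn}(p,p)\le c$ for all $k\ge1$. This gives the first assertion.

Take $\delta$ and $N_0$ from (C) for $\epsilon/2$, and put $N=2N_0$. For $p,q\in U_\delta$ and $n\ge N$,
$$\sigma_n(p,q)\ge\sigma_{N_0}(p,\bar x)+\sigma_{n-N}(\bar x,\bar x)+\sigma_{N_0}(\bar x,q)\ge-\epsilon.$$
The upper bound follows from $\sigma_n(p,q)+\sigma_N(q,p)\le\sigma_{n+N}(p,p)\le0$. ∎

**Lemma 3.2.** *Assume (T1) and $G(z)\ne\emptyset$. Then (R) holds at $z$, and (R⁺) holds if (A3) does. For each $x\in G(z)$ the sums $S_t(x)$ have one and the same finite limit $\kappa(x)$ along all return sequences. Any $x,y\in G(z)$ are exchangeable, and*
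$$\kappa(x)-\kappa(y)=\ell(y)-\ell(x).\tag{3.2}$$

*Proof.* Let $\epsilon>0$ be arbitrary, and take $\delta,N$ as in (3.1).

Given $y\in G(z)$ and $s$, choose $r\ge s$ with $y_r\in U_\delta$. If $t\ge r+N$, $y_t\in U_{\delta/2}$ and $\rho(q,y_t)\le\delta/2$, then
$$\sigma_{s,t}(y_s,q)\ge S_{s,r}(y)-\epsilon\ge S_{s,t}(y)-2\epsilon.$$
Such $t$ exist by (T1), and under (A3) all large $t$ qualify. This proves the first assertion.

Let $(r_j)$ and $(t_k)$ be return sequences of $x\in G(z)$. For each large $j$, (3.1) gives $S_{t_k}(x)\le S_{r_j}(x)+\epsilon$ for all large $k$. Hence
$$\limsup_kS_{t_k}(x)\le\liminf_jS_{r_j}(x).$$
This holds for any two return sequences, and the sums are bounded. So $\kappa(x)$ exists.

Finally, let $x,y\in G(z)$, and let $(r_j)$ be a return sequence of $x$. Letting $t\to\infty$ along a return sequence of $y$, we obtain from (3.1)
$$D_{r_j}(x,y)\ge S_{r_j}(x)-\epsilon-\kappa(y)$$
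for large $j$. Thus $D(x,y)\ge\kappa(x)-\kappa(y)$. The same holds with $x$ and $y$ interchanged, and Lemma 2.2 completes the proof. ∎

The next lemma shows that (T1) and (T2) need only be tested on locally maximal programs.

**Lemma 3.3.** *If every good locally maximal program has property (v), then (T1) holds. If every such program has property (iv′), then (T2) holds.*

*Proof.* The set of all programs is compact and metrizable in the product topology. Let $\theta$ be the shift on it. Fix a good program $y$, with $S_t(y)\ge-M$ for all $t$, and let $K$ be the set of limit points of $\theta^ty$ as $t\to\infty$. We have $S_{t,t+n}(y)\ge-M-c$ for all $t$ and $n$. By upper semicontinuity, every $w\in K$ is good.

Put $\eta=\limsup_TT^{-1}\sum_{t<T}\rho(y_t,\bar x)$. Choose $T_k\to\infty$ along which this upper limit is attained and the measures $T_k^{-1}\sum_{t<T_k}\delta_{\theta^ty}$ converge weakly. Their limit $\nu$ is a $\theta$-invariant probability measure on $K$, and
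$$\int\rho(w_0,\bar x)\,d\nu(w)=\eta.$$

For $n\ge1$ the function $L_n(w)=\sigma_n(w_0,w_n)-S_n(w)$ is bounded and nonnegative. It is Borel, because $S_n$ and $\sigma_n$ are upper semicontinuous. For $\sigma_n$ this uses the compactness of $X$ and the closedness of $\Omega$ and $\succeq$. By (2.1), for $w\in K$,
$$0\le L_n(\theta^tw)\le L_{t+n}(w)-L_t(w)\to0\qquad(t\to\infty).$$
Invariance and dominated convergence give $\int L_n\,d\nu=0$ for every $n$. Hence $\nu$-almost every $w$ is good and locally maximal.

If $\bar x$ is not a limit point of $y$, then every $w\in K$ stays a positive distance from $\bar x$. Some good locally maximal program then violates (v). This proves the first assertion.

Under the hypothesis of the second assertion, invariance and dominated convergence give
$$\eta=\int\frac1T\sum_{t<T}\rho(w_t,\bar x)\,d\nu(w)\to0\qquad(T\to\infty).$$
So $\eta=0$. ∎

We now prove the theorem. Below, $x$ is a program from a state $z$ with $G(z)\ne\emptyset$.

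*Part (a).* Necessity follows from Lemma 3.3. Assume (T1). Lemma 3.2 and Theorem 2.3 show that (iii) and (vi) are equivalent and that some program from $z$ satisfies them. By (T1), (iii) implies (v).

Let $x$ satisfy (v), and take $\delta,N$ from (3.1) for $\epsilon=1$. Choose $y\in G(z)$ and $r$ with $y_r\in U_\delta$. For the infinitely many $t\ge r+N$ with $x_t\in U_\delta$,
$$S_t(x)=\sigma_t(z,x_t)\ge S_r(y)-1.$$
So $S_t(x)$ does not tend to $-\infty$, and $x$ is good.

*Part (b).* Necessity again follows from Lemma 3.3. Assume (T2). Then (T1) holds, and (iii) $\Rightarrow$ (iv′) $\Rightarrow$ (v). By Lemma 2.1, (ii) implies (iii). In view of (a), it remains to derive (ii) from (iii).

Let $\ell(x)=0$. Competitors that are not good can be ignored, so let $y\in G(z)$. The averages of $\rho(x_t,\bar x)+\rho(y_t,\bar x)$ tend to zero. Hence $x$ and $y$ have a common return sequence. Along it, (3.2) gives $S_t(y)-S_t(x)\to-\ell(y)\le0$. Thus $x$ is weakly optimal.

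*Part (c).* By Lemma 3.1, the constant program $\bar x$ satisfies (iii). So the equivalence of (i)–(vi) implies (T3).

Assume (T3). Lemma 3.3 gives (T2), so (b) applies. Also (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v) and (i) $\Rightarrow$ (ii). It remains to derive (i) from (iii).

Let $y\in G(z)$ and $\epsilon>0$, and let $r$ be a large term of a return sequence of $y$. By (3.1) there is a program $w$ on $[0,r]$ from $\bar x$ with $w_r\succeq y_r$ and $S_r(w)\ge-2\epsilon$. Continue $w$ so that it dominates $y$. Since the constant program is overtaking optimal,
$$0\ge\limsup_TS_T(w)\ge-2\epsilon+\limsup_TS_T(y)-S_r(y).$$
Letting $r\to\infty$ along the return sequence and then $\epsilon\to0$, we get $\limsup_TS_T(y)\le\kappa(y)$.

If $x$ satisfies (iii), then $x_t\to\bar x$, so $S_T(x)\to\kappa(x)$. By (3.2), $\kappa(x)\ge\kappa(y)$. Hence $x$ is overtaking optimal.

*The implications.* We have seen that (T3) $\Rightarrow$ (T2) $\Rightarrow$ (T1). Assumption (A3) contains the first half of (T3). Together with the upper bound in (3.1), it gives $\limsup_TS_T(y)\le0$ for every $y\in G(\bar x)$, which is the second half. Examples 6.1 and 6.2 show that the converse implications fail. This completes the proof of Theorem 1.2. ∎

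## 4. Proof of Theorem 1.3

By Lemma 2.1, all four losses are infinite on programs that are not good. If $x$ is good, competitors that are not good contribute $-\infty$ to the suprema defining $O^\varphi(x)$ and $W^\varphi(x)$. So we need consider only programs in $G(z)$.

*Part (a).* Theorem 2.3 gives $\min\ell=0$ and the sufficiency. Conversely, suppose that $A^\varphi=\ell$ for all monotone $\varphi$. Let $x,y\in G(z)$, with $S_T(y)\ge-M$ for all $T$. Put $H=2c+M+\ell(x)+1$, and define
$$\varphi_T(q)=\begin{cases}H,&q\succeq y_T,\\0,&\text{otherwise.}\end{cases}$$
This terminal payoff is monotone, and
$$V_{0,T}(z)\ge S_T(y)+L_T(y)+H,\qquad V_{s,T}(x_s)\le\max\{\sigma_{s,T}(x_s,y_T)+H,\ c\}.$$

Fix $s$ and $\epsilon\in(0,1)$. Since $A^\varphi(x)=\ell(x)$, for large $T$ we have
$$S_s(x)+V_{s,T}(x_s)\ge S_T(y)+L_T(y)+H-\ell(x)-\epsilon>2c.$$
Hence $V_{s,T}(x_s)>c$, and the maximum above equals its first entry. Therefore
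$$S_s(x)+\sigma_{s,T}(x_s,y_T)-S_T(y)\ge L_T(y)-\ell(x)-\epsilon.$$
It follows that $D(x,y)\ge\ell(y)-\ell(x)$. By symmetry and Lemma 2.2, $x$ and $y$ are exchangeable.

*Sufficiency in (b) and (c).* Suppose that $x,y\in G(z)$, $t_k\to\infty$ and $\rho(x_{t_k},y_{t_k})\to0$. For any $s$ and $\epsilon>0$, condition (R⁺) applied to $x$ gives
$$\sigma_{s,t_k}(x_s,y_{t_k})\ge S_{s,t_k}(x)-\epsilon$$
for large $k$. For these $k$,
$$D_s(x,y)\ge S_{t_k}(x)-S_{t_k}(y)-\epsilon.$$
So every limit point $d$ of the bounded sequence $S_{t_k}(x)-S_{t_k}(y)$ satisfies $D(x,y)\ge d$. Symmetrically, $D(y,x)\ge-d$. By Lemma 2.2, $x$ and $y$ are exchangeable and $d=\ell(y)-\ell(x)$. Consequently, for every equicontinuous $\varphi$,
$$J_{t_k}(y)-J_{t_k}(x)\to\ell(x)-\ell(y).\tag{4.1}$$

Under the condition in (b), such a sequence $(t_k)$ exists for every pair. Then (4.1) gives $W^\varphi\le\ell$. The last assertion of (b) follows from Lemma 2.1 and part (a).

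Under the condition in (c), we may take $t_k=k$. Then (4.1) gives $O^\varphi(x)=\ell(x)-\min\ell=\ell(x)$.

*Necessity in (b) and (c).* Let $x,y\in G(z)$, with $S_T(y)\ge-M$ for all $T$. For $H>0$ the terminal payoff $\varphi_T(q)=H\min\{1,\rho(q,x_T)\}$ is equicontinuous, and
$$J_T(y)-J_T(x)\ge-M-c+H\min\{1,\rho(x_T,y_T)\}.$$
If $W^\varphi(x)\le\ell(x)$ for all $H$, then $\liminf_T\rho(x_T,y_T)=0$, because $\ell(x)$ is finite. In the same way, if $O^\varphi(x)\le\ell(x)$ for all $H$, then $\limsup_T\rho(x_T,y_T)=0$. This completes the proof of Theorem 1.3. ∎

## 5. Proof of Theorem 1.4

For every program,
$$S_{s,t}(x)=-\sum_{i=s}^{t-1}g(x_i,x_{i+1})-\pi\cdot(x_t-x_s).\tag{5.1}$$
This gives (B1), and (B2), (B3) are automatic. A program is good exactly when $\Lambda(x)<\infty$. In that case the distance from $(x_t,x_{t+1})$ to the compact convex set $F$ tends to zero.

Choose $\eta>0$ such that all points of $X\times X$ within $\eta$ of $F$ belong to $\Omega$. If $y$ is good and $t$ is large, then $(y_{t-1},q)\in\Omega$ for all $q\in X$ within $\eta/2$ of $y_t$. So (R⁺) follows from the uniform continuity of $v$.

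Let $g_1,g_2$ be the partial gradients of $g$, and let $a=(a_1,a_2)$ and $b=(b_1,b_2)$ belong to $F$. Since $a$ is a local minimum point of $g$ on $X\times X$,
$$g_1(a)\cdot(b_1-a_1)\ge0,\qquad g_2(a)\cdot(b_2-a_2)\ge0.$$
These two numbers add up to zero, because $g$ vanishes on the segment $[a,b]$. So both are zero. Consequently $g_2(a)\cdot(b_2-b_2')=0$ for all $a,b,b'\in F$.

Fix $\epsilon>0$. By compactness there is $\gamma\in(0,\eta]$ such that
$$|g_2(a)\cdot(b_2-b_2')|\le\epsilon\quad\text{for all }a,b,b'\in X\times X\text{ within }\gamma\text{ of }F.\tag{5.2}$$

Let $x,y\in G(z)$, and write $\xi_t=(x_t,x_{t+1})$ and $\zeta_t=(y_t,y_{t+1})$. Let $s$ be so large that $\xi_t$ and $\zeta_t$ are within $\gamma/2$ of $F$ for $t\ge s$, and
$$\sum_{t\ge s}[g(\xi_t)+g(\zeta_t)]\le\epsilon.$$
Choose an integer $k\ge1$ with $\operatorname{diam}X\le k\gamma/2$. For $s\le t\le s+k$ put
$$\lambda_t=(t-s)/k,\qquad w_t=(1-\lambda_t)x_t+\lambda_ty_t,\qquad\mu_t=(1-\lambda_t)\xi_t+\lambda_t\zeta_t.$$
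The point $\mu_t\in\Omega$ is within $\gamma/2$ of $F$. For $s\le t<s+k$,
$$(w_t,w_{t+1})=\mu_t+\bigl(0,\ (y_{t+1}-x_{t+1})/k\bigr).$$
So $(w_t,w_{t+1})$ is within $\gamma$ of $F$. Thus $w$ is a program on $[s,s+k]$ from $x_s$ to $y_{s+k}$.

The gradient inequality for the convex function $g$ at $(w_t,w_{t+1})$, together with (5.2), gives
$$g(w_t,w_{t+1})\le g(\mu_t)+\epsilon/k\le g(\xi_t)+g(\zeta_t)+\epsilon/k.$$
Hence the total value loss of $w$ is at most $2\epsilon$. We now use (5.1), in which the price terms cancel:
$$D_s(x,y)\ge S_s(x)+S_{s,s+k}(w)-S_{s+k}(y)\ge\Lambda(y)-\Lambda(x)-3\epsilon.$$
This holds for all large $s$, and $\epsilon$ is arbitrary. So $D(x,y)\ge\Lambda(y)-\Lambda(x)$.

By symmetry and Lemma 2.2, $x$ and $y$ are exchangeable, and $\Lambda-\ell$ is constant on $G(z)$. Every terminal payoff is monotone for the equality relation. Theorem 2.3 therefore gives $\min\ell=0$ and $A^\varphi=\ell=\Lambda-\Lambda_*$.

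Suppose finally that $\bar x$ is the only golden rule. For $x\in G(z)$, the averages $T^{-1}\sum_{t<T}(x_t,x_{t+1})$ approach $F$, and their two components differ by $O(1/T)$. Hence they converge to $(\bar x,\bar x)$. By (5.1), for $x,y\in G(z)$ the Cesàro means of $S_T(y)-S_T(x)$ tend to $\Lambda(x)-\Lambda(y)$. Therefore
$$\liminf_T[S_T(y)-S_T(x)]\le\Lambda(x)-\Lambda(y)\le\ell(x).$$
Together with Lemma 2.1, this gives $W=\ell$ and completes the proof of Theorem 1.4. ∎

## 6. Examples

In the first two examples, $X$ is a compact subset of the segment joining $(1,0)$ and $(0,1)$ in $\mathbb R^2_+$. The coordinate order on $X$ is then equality. We take $\Omega=X\times X$ and
$$v(p,q)=u(q)-u(p)-g(p,q),$$
where $u$ and $g$ are continuous, $g\ge0$, and $u(\bar x)=g(\bar x,\bar x)=0$. Assumptions (A1), (A2), (A4), (A5) hold. A program is good exactly when its *cost* $\sum_tg(x_t,x_{t+1})$ is finite.

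**Example 6.1.** Let $X=\{\bar x,a,b\}$, $u(a)=1$ and $u(b)=-1$. Let $g(p,q)=0$ if $\bar x\in\{p,q\}$, and $g(p,q)=1$ otherwise. Then (T1) holds. The programs
$$x=(\bar x,b,\bar x,b,\dots),\qquad y=(\bar x,\bar x,a,\bar x,a,\dots)$$
have zero cost, so (T2) fails. The program $x$ is good and locally maximal, and hence agreeable by Theorem 1.2(a). It is not weakly optimal, since $S_T(y)-S_T(x)=1$ for all $T\ge1$.

**Example 6.2.** Let $X$ consist of $\bar x$ and distinct points $h_j\ne\bar x$, $j\in\mathbb Z$, with $h_j\to\bar x$ as $|j|\to\infty$. Let $g$ be the distance to the closed set
$$\{(\bar x,\bar x)\}\cup\{(h_j,h_{j+1}):j\in\mathbb Z\}.$$
Every loop through $h_j$ has positive cost. On the other hand, the loop
$$h_j,\dots,h_{j+i},\ h_{j-k},\dots,h_j$$
has length $i+k+1$ and cost $g(h_{j+i},h_{j-k})$, which tends to zero as $i,k\to\infty$.

A program that does not converge to $\bar x$ visits some $h_j$ infinitely often. Its cost between the first visit and any later visit is at least the positive cost of its first loop. If the later visit is late enough, one of the loops above has the same length and a smaller cost. So all locally maximal programs converge to $\bar x$, and (T2) holds by Lemma 3.3.

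Now start at $\bar x$, jump to $h_{-k}$ with $k$ large, and follow the sequence to $h_0$. Then run through loops at $h_0$ with rapidly decreasing costs. This gives a program $y$ of cost less than $1/2$ that visits $h_0$ infinitely often. So (A3) fails.

If $u=0$, the constant program is overtaking optimal. Thus (T3) holds without (A3), and (i)–(vi) are equivalent.

If $u(h_0)=1$ and $u=0$ elsewhere, then $\limsup_TS_T(y)\ge1/2$. Thus (T2) holds without (T3).

**Example 6.3.** Let $X=[0,1]$ with the equality relation, let $\Omega=X\times X$, and put
$$v(p,q)=p-q-(p+q-1)^2.$$
Assumption (D) holds with $\pi=1$ and $g(p,q)=(p+q-1)^2$. The only golden rule is $\bar x=1/2$. Consider
$$x=(0,1,0,1,\dots),\qquad y=(0,\tfrac12,\tfrac12,\dots).$$
By Theorem 1.4, $x$ is the only agreeable program and the only weakly optimal program from $0$. It stays at distance $1/2$ from $\bar x$, so (T1) fails. For odd $T$ we have $S_T(y)-S_T(x)=1/4$. Hence no program from $0$ is overtaking optimal.

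Differentiability cannot be omitted from Theorem 1.4. Take instead $v(p,q)=-|p+q-1|$, which satisfies all the other assumptions with $\pi=0$. For any program $w$,
$$v(w_t,w_{t+1})=-|e_{t+1}-e_t|,\qquad e_t=(-1)^t(w_t-\tfrac12).$$
So every program from $0$ to $1/2$ earns at most $-1/2$, and $y$ is good and locally maximal. But $y$ loses $1/2$ in its first step, while $v\le0$ and $S_T(x)=0$ for all $T$. Therefore $y$ is neither agreeable nor weakly optimal.
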